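# A Sharp, Dimension-Free Threshold for Completing Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Hariri (1) studied nuclear norm minimization without the assumption that the entries of $UV^*$ are small, and observed that this assumption is most costly for positive semidefinite (PSD) matrices. We determine how far the sample complexity can be reduced on this class. Let $M$ be an $n\times n$ PSD matrix of rank $r$ and coherence at most $\mu_0$, and put $\theta=\mu_0r/n$. We prove that sampling at rate $(1+\varepsilon)\theta\log(r/\theta)$, or about
$$(1+\varepsilon)\,\mu_0nr\log(n/\mu_0)$$
entries, recovers $M$ exactly with probability tending to one as $r/\theta\to\infty$. The rank and coherence may grow arbitrarily. Given $r$ and $\theta$, neither the rate nor the probability bound depends on $n$. When $1/\theta$ is an integer and the rate tends to zero, a block example shows that the leading constant is optimal. Under the same conditions and for $r\ge2$, one negative eigenvalue can raise the logarithm to $\log(nr)$. The bound $O(\mu_0nr\log n)$, which is optimal over all matrices, can therefore be improved by an unbounded factor on PSD matrices.

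## 1 Introduction

In matrix completion we observe a rank-$r$ matrix $M=U\Sigma V^*\in\mathbb R^{n\times n}$ on a random set $\Omega$ of entries and solve
$$\text{minimize }\|X\|_*\quad\text{subject to }X_{ij}=M_{ij}\ \ \forall(i,j)\in\Omega.\tag{1.1}$$
We say that $\Omega$ *recovers* $M$ if $M$ is the unique minimizer.

**Definition 1.1 (Leverage and coherence).** The *leverage* of $M$ is the largest squared norm of a row of $U$ or $V$. Its *coherence* is $n/r$ times its leverage.

Candès and Recht (2) introduced two assumptions.

**Assumption 1.2 (A0).** The coherence is at most $\mu_0$. Equivalently, the leverage is at most $\theta=\mu_0r/n\le1$.

**Assumption 1.3 (A1).** The entries of $UV^*$ have magnitude at most $\mu_1\sqrt r/n$.

Following Candès and Tao (3) and Gross (4), Recht (5) obtained recovery from $O(\max\{\mu_0,\mu_1^2\}nr\log^2n)$ entries. Under A0 alone, Hariri (1) obtained $O(\mu_0nr^{3/2}\log^2n)$ by tracking row and column norms. Chen (6) had used such norms to get $O(\mu_0nr\log^2n)$, which Ding and Chen (7) reduced to $O(\mu_0nr\log n\log(2\mu_0r))$. Recently Hariri (8) and Yan et al. (9) proved $O(\mu_0nr\log n)$. This matches the lower bound of Candès and Tao (3) for the class of all matrices satisfying A0.

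Observation 4.3 of (1) shows that a PSD matrix of coherence $\mu_0$ has the worst possible value $\mu_1=\mu_0\sqrt r$. We show that these matrices are nevertheless easier to complete than general ones. Theorem 3.6 replaces $C\log n$ by $(1+\varepsilon)\log(n/\mu_0)$ whenever $n/\mu_0$ is large. For example, if $r$ and a sufficiently small $\theta$ are fixed while $n$ grows, the earlier bounds require every entry, whereas a small constant fraction suffices. Section 4 gives a matching example for integer $1/\theta$ and vanishing sampling rate, and shows that positivity is essential.

The usual proofs show that sampling is injective on the tangent space at $M$. At our rate this can be false, and there can be infinitely many rank-$r$ completions. We instead treat poorly sampled rows separately, using positivity to show that they can still be certified. We then remove the dependence on $n$ by averaging over small reweighted principal submatrices.

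## 2 Setup and Framework

A *$p$-sample* of a set includes each element independently with probability $p$.

**Problem 2.1.** Given $n,r,\mu_0$, what is the least $p$ for which a $p$-sample recovers each fixed rank-$r$ PSD matrix satisfying A0 with high probability?

The entries $(i,j)$ and $(j,i)$ are sampled independently, and (1.1) has no symmetry or positivity constraint. Recovery is preserved when entries are added. We may therefore use several independent samples and add their rates.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{S_q}$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, Schatten and maximum row norms. The rows of $U,B,\dots$ are the vectors $u_i,b_i,\dots$. The operator $\mathcal R_\Omega$ zeroes entries outside $\Omega$, and $D_S$ projects onto the coordinates in $S$. A *$\theta$-frame* is a matrix with $r$ orthonormal columns and squared row norms at most $\theta$. For a $\theta$-frame $U$, put
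$$P=UU^*,\qquad G(S)=U^*D_SU.$$

Fix $0<\varepsilon\le1$, and let $\eta$ be the largest power of two not exceeding $\varepsilon/100$. Let $N$ be large and $\lambda=\log N$. In Corollary 2.3, Claim 2.8, Lemmas 3.1 and 3.2, and the appendix, frames have at most $N^4$ rows and
$$r/\theta\le N,\qquad(1+\varepsilon)\theta\lambda\le p\le\min\{1,2\theta\lambda\}.\tag{2.1}$$
In particular $\theta\le1/\lambda$. Constants $C,c>0$ depend only on $\varepsilon$. The notation $o(1)$ refers to $N\to\infty$ with $\varepsilon$ fixed, uniformly in everything else.

### 2.1 Useful Theorems

**Theorem 2.2 (Matrix Chernoff; Tropp (10)).** For independent matrices $0\preceq Z_i\preceq I$ and real $s$,
$$\mathbb E\operatorname{tr}\exp\Big(s\sum Z_i\Big)\le\operatorname{tr}\exp\Big((e^s-1)\sum\mathbb EZ_i\Big).$$

**Corollary 2.3.**

(a) Let $Z_i$ be independent PSD matrices of dimension at most $N^5$ with $\|Z_i\|\le C/\lambda$. If $\|\sum\mathbb EZ_i\|$ is $O(1)$, respectively $o(1)$, then so is $\|\sum Z_i\|$ with probability at least $1-N^{-10}$.

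(b) There is a constant $\kappa>0$ with the following property. If $S$ has independent inclusions and $\mathbb EG(S)\succeq(1-2\eta)pI$, then the expected number of eigenvalues of $G(S)$ below $2\kappa p$ is at most $\theta N^{-\varepsilon/2}$.

*Proof.* For (a), rescale and use Markov's inequality with $s=1$, respectively with $s\to\infty$ slowly. For (b), take $s=\log\eta$ and $2\kappa\log(1/\eta)=\eta$. The expected count is at most $re^{-(1-4\eta)p/\theta}$. ∎

**Theorem 2.4 (Matrix Rosenthal; Mackey et al. (11), Corollary 7.4).** Let $q\ge6$. For independent centered matrices $X_i$,
$$\Big(\mathbb E\big\|\sum X_i\big\|_{S_q}^q\Big)^{1/q}\le C\sqrt q\Big(\big\|\sum\mathbb EX_iX_i^*\big\|_{S_{q/2}}^{1/2}+\big\|\sum\mathbb EX_i^*X_i\big\|_{S_{q/2}}^{1/2}\Big)+Cq\Big(\sum\mathbb E\|X_i\|_{S_q}^q\Big)^{1/q}.$$
For a matrix $Y$ with independent rows,
$$\big(\mathbb E\|Y\|_{S_q}^q\big)^{1/q}\le C\big\|\sum\mathbb Ey_iy_i^*\big\|_{S_{q/2}}^{1/2}+C\sqrt q\Big(\sum\mathbb E\|y_i\|^q\Big)^{1/q}.$$

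These are the cited Hermitian inequality after dilation and the cited PSD inequality applied to $Y^*Y$.

**Theorem 2.5 (Marcus, Spielman and Srivastava (12)).** The rows of a $\theta$-frame can be split into two sets $S$, each satisfying $\|G(S)\|\le(1/\sqrt2+\sqrt\theta)^2$.

**Theorem 2.6 (Cohen et al. (13), Theorem 2).** For $u_1,\dots,u_n\in\mathbb R^r$ and $\alpha>0$, there are weights $w_i\in[0,1]$, all but at most $r/\alpha$ equal to one, such that $w_iu_iu_i^*\preceq\alpha\sum_jw_ju_ju_j^*$ for every $i$.

**Theorem 2.7 (Hariri (8), Theorem 1.1).** For an absolute constant $C$, a sample of rate at least $C\theta\log(2n)$ recovers any fixed $n\times n$ matrix of leverage at most $\theta$ with probability at least $1-(2n)^{-3}$.

We also use Harris's inequality (14): increasing events are positively correlated under a product measure. Finally, we need an even partition of a frame, obtained by repeated halving as in (15).

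Fix a sufficiently large constant $L_0$. Choose a power of two $K$ such that $L=p/(K\theta)\in[L_0,2L_0)$. Then $c\lambda\le K\le C\lambda$.

**Claim 2.8.** The rows of a $\theta$-frame can be partitioned into $K$ *cells* $S$ satisfying $(1-\eta)I/K\preceq G(S)\preceq(1+\eta)I/K$.

*Proof.* Apply Theorem 2.5 repeatedly, normalizing each part to have orthonormal columns before splitting it. At depth $a$ the relative error introduced is $O(\sqrt{2^a\theta})$. The errors sum to $O(\sqrt{K\theta})=O(L_0^{-1/2})$, with absolute constants. ∎

We collect the cells into $1/\eta$ *groups* of $\eta K$ cells each.

## 3 Main Result

Our first lemma constructs approximate dual certificates. It does not use positivity, and its proof is in Appendix A.

**Lemma 3.1.** Assume (2.1). Let $U,V$ be $\theta$-frames. Let $A,B$ be fixed matrices with $U^*B=A^*V$, spectral norms at most $1$, and row norms at most $\sqrt\theta$. For large $N$, there is a random matrix $Y$ supported on a $p$-sample such that
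$$\mathbb E\|Y\|\le C,\qquad\mathbb E\big(\|YV-B\|_F+\|Y^*U-A\|_F\big)\le\sqrt\theta.$$

**Lemma 3.2.** Let $M$ be PSD, with at most $N^4$ rows, rank $r$ and leverage at most $\theta$, where $r/\theta\le N$. A sample of rate $(1+2\varepsilon)\theta\lambda\le1$ recovers $M$ with probability $1-o(1)$.

*Proof.* Use independent samples $\Omega,\Omega'$ of rates $p=(1+\varepsilon)\theta\lambda$ and $p'=\varepsilon\theta\lambda$. Write $\Omega_i,\Omega_i'$ for the columns sampled in row $i$. Every definition and estimate for rows will also be used for columns. Put
$$\Xi=\mathcal R_{\Omega'}(P)/p'-P.$$

Call row $i$ *heavy* if the $i$th row of $\Xi U$ has norm above $\lambda^{-1/4}\sqrt\theta$. Call it *singular* if $G(\Omega_i)$ has an eigenvalue below $\kappa p$, and *bad* if it is heavy or singular.

The $i$th row of $\Xi U$ has mean squared norm $O(\theta/\lambda)$, even conditional on a given entry being sampled. Singularity is a decreasing event, and has probability $o(1)$ by Corollary 2.3(b). Thus rows are bad independently with probability $o(1)$, also conditional on a given entry belonging to $\Omega$, or to $\Omega'$.

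Let $\mathcal I,\mathcal J$ be the rows and columns that are not bad. With probability $1-o(1)$,
$$\|\Xi\|=o(1),\qquad\|G(\mathcal I^c)\|=o(1),\qquad\max_i\|G((\Omega_i\cup\Omega_i')\setminus\mathcal J)\|=o(p),\tag{3.1}$$
and, simultaneously for all $A,B$,
$$|\langle BU^*,(\mathcal R_\Omega-p)(UA^*)\rangle|\le o(p)\|A\|_F\|B\|_F.\tag{3.2}$$

Each estimate follows from Corollary 2.3(a). First, that corollary bounds the Gram matrix of every sampled row and column by $Cp$. We may therefore discard any summand whose own row or column violates this bound.

- The rows of $\Xi$ then have squared norms at most $C/\lambda$, and $\mathbb E\Xi^*\Xi\preceq(\theta/p')I$.
- The other two matrices in (3.1) are sums of independent terms of norm at most $\theta$. Their means have norms $o(1)$ and $o(p)$.
- For (3.2), let $\Delta_j=\operatorname{diag}(1_{(i,j)\in\Omega}-p)_i$. The squared norm of the bilinear form is $\|\sum_j\Delta_jP\Delta_j\otimes u_ju_j^*\|$. Each term has norm at most $Cp\theta$, and the sum has mean at most $p\theta I$.

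The next claim is where positivity enters. The vector that row $i$ must represent is itself one of the vectors being sampled.

**Claim 3.3.** With probability $1-o(1)$, there is a matrix $Y^{\rm row}$ supported on $\Omega\cap(\mathcal I^c\times\mathcal J)$ such that
$$Y^{\rm row}U=D_{\mathcal I^c}U,\qquad\|Y^{\rm row}\|=o(1),\qquad\|(Y^{\rm row})^*U\|_{2,\infty}=o(\sqrt\theta).$$

*Proof.* It suffices to treat the bad rows in one group $\Gamma$. Let $F$ consist of the columns that are heavy, or are singular after the rows in $\Gamma$ are deleted. Then $F\supseteq\mathcal J^c$. Columns enter $F$ independently with probability $o(1)$, and $F$ is independent of the rows of $\Omega$ in $\Gamma$. Hence the sets $S_i=\Omega_i\setminus F$, $i\in\Gamma$, share one law, with independent inclusions of probability at least $(1-\eta)p$.

Let $\Pi_S$ and $\Pi_S'$ be the spectral projections of $G(S)$ below $\kappa p$ and $2\kappa p$. For $i\in S$ set
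$$\tau_i(S)=u_i^*G(S)^+\Pi_S'u_i.$$
Then $\sum_{i\in S}\tau_i(S)\le\operatorname{tr}\Pi_S'$. We use an exchange argument in the spirit of (13). Conditioning $S$ to contain $i$ gives the law of $S\cup\{i\}$, so Corollary 2.3(b) yields
$$\sum_{i\in\Gamma}\mathbb E\tau_i(S_i\cup\{i\})\le2\theta N^{-\varepsilon/2}/p\le N^{-\varepsilon/2}.\tag{3.3}$$
With probability $1-o(1)$, these quantities sum to at most $N^{-\varepsilon/4}$.

Fix $i$ and abbreviate $u=u_i$, $G=G(S_i)$, $\Pi=\Pi_{S_i}$ and $\tau=\tau_i(S_i\cup\{i\})$. We show that
$$u\in\operatorname{range}G,\qquad z:=(u^*G^+\Pi u)^{1/2}\le3\sqrt\tau.\tag{3.4}$$
This is immediate if $i\in S_i$. Otherwise put $G'=G+uu^*$, $\Pi'=\Pi'_{S_i\cup\{i\}}$ and $x=G'^+u$. We have $u^*x\le\tau+\theta/(2\kappa p)\le1/2$ and $Gx=(1-u^*x)u$. Thus $u\in\operatorname{range}G$, and
$$z\le2\|G^{1/2}\Pi x\|\le2\sqrt\tau+\sqrt{\theta/(\kappa p)}\,\|\Pi(I-\Pi')\|.$$
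Eigenvectors $G\phi=a\phi$ and $G'\psi=b\psi$ satisfy $(b-a)\langle\phi,\psi\rangle=\langle\phi,u\rangle\langle u,\psi\rangle$. Consequently
$$\|\Pi(I-\Pi')\|_F\le\|\Pi u\|\sqrt\theta/(\kappa p)\le z\sqrt{\theta/(\kappa p)}.$$
Since $\theta/p=o(1)$, this proves (3.4).

Give each bad row $i$ the vector $D_{S_i}UG(S_i)^+u_i$, which $U^*$ maps to $u_i$. By (3.3) and (3.4), up to total Frobenius norm $3N^{-\varepsilon/8}$ these rows equal
$$y_i=1_{\{i\text{ bad}\}}Q_iu_i,\qquad Q_i=D_{S_i}UG(S_i)^+(I-\Pi_{S_i}).$$
Here $Q_iQ_i^*\preceq D_{S_i}/(\kappa p)$ and $\|Q_i\|_{2,\infty}\le\sqrt\theta/(\kappa p)$.

Condition on $\Omega'$ and the rows outside $\Gamma$. The pairs $(Q_i,1_{\{i\text{ singular}\}})$ are now i.i.d. Moreover, $\|y_i\|^2\le C/\lambda$, and by (3.1) and the monotonicity of singularity,
$$\sum_i\mathbb Ey_iy_i^*\preceq\|G(\text{heavy rows})\|\,\mathbb EQQ^*+\mathbb E[1_{\rm singular}QQ^*]\preceq o(1)I.$$
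Corollary 2.3(a) gives $\|Y^{\rm row}\|=o(1)$. Also $\lambda y_{ij}^2\le C/\lambda$ and $\lambda\sum_i\mathbb Ey_{ij}^2\le C$, so every column of $Y^{\rm row}$ has norm $O(\lambda^{-1/2})$. On the support of that column, $U^*$ has norm $o(\sqrt p)$ by the column version of (3.1). This gives the last assertion. ∎

Construct $Y^{\rm col}$ symmetrically, and set
$$Y_1=Y^{\rm row}+Y^{\rm col}+D_{\mathcal I}(P+\Xi)D_{\mathcal J}.$$
Then $\|Y_1-P\|=o(1)$. The residual $B_1=(P-Y_1)U$ vanishes outside $\mathcal I$. Its row $i\in\mathcal I$ is
$$-(\Xi U)_i+G(\Omega_i'\setminus\mathcal J)u_i/p'-(Y^{\rm col}U)_i,$$
which has norm $o(\sqrt\theta)$. The same holds for $A_1=(P-Y_1)^*U$, and $U^*B_1=A_1^*U$.

Condition on $\Omega'$, $\mathcal I$, $\mathcal J$ and $\Omega\setminus(\mathcal I\times\mathcal J)$. The *existence* of matrices satisfying Claim 3.3 depends only on these data, so we may choose them, and hence $Y_1$, as functions of the data. The remaining entries form a $p$-sample conditioned on an increasing event: no row of $\mathcal I$ or column of $\mathcal J$ is singular.

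By (3.1), the restrictions of $UG(\mathcal I)^{-1/2}$ to $\mathcal I$ and of $UG(\mathcal J)^{-1/2}$ to $\mathcal J$ are $(1+\varepsilon/4)\theta$-frames. Apply Lemma 3.1 to these frames, with $\varepsilon/2$ and with the targets $B_1G(\mathcal J)^{-1/2}$ and $A_1G(\mathcal I)^{-1/2}$ scaled up by a common factor tending to infinity. By Markov's inequality, with probability $1-o(1)$ a $p$-sample of $\mathcal I\times\mathcal J$ supports a matrix $Y_2$ such that $R=P-Y_1-Y_2$ satisfies
$$\|Y_2\|=o(1),\qquad\|RU\|_F+\|R^*U\|_F\le\sqrt\theta.$$
The existence of $Y_2$ is an increasing event. By Harris's inequality, our conditioning cannot reduce its probability.

We now remove the remaining error. For $B$ supported on rows $\mathcal I$ and $A$ supported on rows $\mathcal J$, put
$$Z=D_{\mathcal I}(BU^*+UA^*)D_{\mathcal J},\qquad\varphi=\langle RU,B\rangle+\langle R^*U,A\rangle.$$
Both are unchanged by $(B,A)\mapsto(B-D_{\mathcal I}UT,\ A+D_{\mathcal J}UT^*)$, for any $r\times r$ matrix $T$. We may thus assume $U^*B=0$. Then (3.1), (3.2) and nonsingularity give
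$$\|\mathcal R_\Omega Z\|_F^2\ge(\kappa-o(1))p(\|A\|_F^2+\|B\|_F^2).$$
Hence $|\varphi|\le o(1)\|\mathcal R_\Omega Z\|_F$. By duality, $\varphi=\langle Y_3,Z\rangle$ for some $Y_3$ supported on $\Omega\cap(\mathcal I\times\mathcal J)$ with $\|Y_3\|_F=o(1)$. The matrix $Y=Y_1+Y_2+Y_3$ is supported on the observed entries and satisfies
$$YU=Y^*U=U,\qquad\|Y-P\|<1.$$

Every feasible $X$ has $\|X\|_*\ge\langle Y,X\rangle=\|M\|_*$. Equality forces the singular vectors of $X$ into the range of $U$, so $X-M=UTU^*$ for some $T$. For $i\in\mathcal I$, feasibility and nonsingularity give $T^*u_i=0$. These $u_i$ span $\mathbb R^r$, so $X=M$. ∎

It remains to remove the bound on the number of rows. Write $M_{ij}=\langle x_i,x_j\rangle$. For nonnegative weights $c$, let $M_c=(\sqrt{c_ic_j}M_{ij})$, restricted to the support of $c$. Its leverage is at most $\alpha$ exactly when
$$c_iu_iu_i^*\preceq\alpha\sum_jc_ju_ju_j^*\quad\text{for all }i.$$

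**Lemma 3.4.** Suppose finitely many nonnegative weight vectors $c^t$ sum to the all-ones vector, and $\Omega$ recovers every $M_{c^t}$. Suppose there is a set $\mathcal B\subseteq\operatorname{supp}c^1$ such that, for each $t$, the vectors indexed by $\mathcal B\cap\operatorname{supp}c^t$ span those indexed by $\operatorname{supp}c^t$. Then $\Omega$ recovers $M$.

*Proof.* Let $X$ be feasible with $\|X\|_*\le\operatorname{tr}M$. Factor $X_{ij}=\langle a_i,b_j\rangle$ with $\|X\|_*=\frac12\sum_i(\|a_i\|^2+\|b_i\|^2)$. For each $t$,
$$\tfrac12\sum_ic_i^t(\|a_i\|^2+\|b_i\|^2)\ge\|X_{c^t}\|_*\ge\operatorname{tr}M_{c^t}.$$
Summing over $t$ forces equality throughout. Therefore $X_{c^t}=M_{c^t}$, and then $\sum_ic_i^t\|a_i-b_i\|^2=0$.

On each support, the vectors $a_i=b_i$ have the same Gram matrix as the $x_i$, and hence the same linear relations. The linear isometry taking $x_i$ to $a_i$ on $\mathcal B$ thus does so for every $i$. Hence $X=M$. ∎

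**Lemma 3.5.** Let $0<\zeta\le1/4$, and let $N\ge r/\theta$ be large in terms of $\zeta$. Suppose a $p$-sample recovers, with probability at least $1-\pi$, each PSD matrix with at most $N^4$ rows, rank at most $r$ and leverage at most $(1+4\zeta)\theta$.

Let $M$ be a PSD matrix of any size, with rank at most $r$ and leverage at most $\theta$. With probability at least $1-4\pi/\zeta$ over a $p$-sample $\Omega$, there are weights $c$ such that $M_c$ has leverage at most $\zeta\theta$, and every superset of $\Omega$ that recovers $M_c$ also recovers $M$.

*Proof.* Take $w$ from Theorem 2.6 with $\alpha=\zeta^2\theta/2$. Let $\mathcal B$ index a basis of all the vectors together with a basis of those in $\operatorname{supp}w$. Put
$$T=\mathcal B\cup\{i:w_i\ne1\},\qquad d_i=1-\zeta w_i.$$
Set $s_i=1$ on $T$, and $s_i=\min\{1,N^2\|u_i\|^2+1/n\}$ elsewhere. Independently let $\tilde d_i=d_i/s_i$ with probability $s_i$, and $\tilde d_i=0$ otherwise. Then $\tilde d_i\|u_i\|^2\le\theta$, and
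$$\mathbb E|\operatorname{supp}\tilde d|\le2N^3,\qquad\mathbb E\Big\|\sum_i(\tilde d_i-d_i)u_iu_i^*\Big\|_F^2\le r/N^2\le1/N.$$
With probability at least $1-\zeta/4$, therefore, $M_{\tilde d}$ has at most $N^4$ rows and leverage at most $\theta/(1-2\zeta)\le(1+4\zeta)\theta$.

By Markov's inequality, all but a $4\pi/\zeta$ fraction of samples $\Omega$ recover $M_{\tilde d}$ with probability at least $1-\zeta/2$ over $\tilde d$. Fix such an $\Omega$ and define
$$c=\mathbf1-\mathbb E[\tilde d\mid\Omega\text{ recovers }M_{\tilde d}].$$
On $T$ we have $c_i=\zeta w_i$. Elsewhere $w_i=1$ and
$$1\ge c_i\ge1-\frac{1-\zeta}{1-\zeta/2}\ge\zeta/2.$$
Thus $\zeta w/2\le c\le w$, and $M_c$ has leverage at most $2\alpha/\zeta=\zeta\theta$.

The all-ones vector is $c$ plus a finite convex combination of recovered weights $\tilde d$. Each of their supports contains $\mathcal B$, and $\operatorname{supp}c=\operatorname{supp}w$. Lemma 3.4 applies. ∎

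**Theorem 3.6.** Let $M$ be a PSD matrix of any size, with rank $r$ and leverage at most $\theta\le1$. Let $N\ge\max\{2,r/\theta\}$, and let $\Omega$ be a $p$-sample.

(a) For an absolute constant $C$, if $p\ge C\theta\log N$, then $\Omega$ recovers $M$ with probability at least $1-N^{-10}$.

(b) For each fixed $\varepsilon>0$, if $p\ge(1+\varepsilon)\theta\log N$, then $\Omega$ recovers $M$ with probability $1-o(1)$ as $N\to\infty$, uniformly in $n,r,\theta$ and $M$.

*Proof.* For (a), replace $N$ by a fixed power so that it is large. Apply Lemma 3.5 repeatedly with independent samples and
$$\zeta=1/4,\qquad\theta_t=4^{-t}\theta,\qquad N_t=4^tN.$$
After padding with zeros to $\lceil N_t^4\rceil$ rows, Theorem 2.7 supplies its hypothesis at rate $C\theta_t\log N_t$, with $\pi\le N_t^{-12}$. The rates sum to $O(\theta\log N)$, and the failure probabilities sum to at most $N^{-10}$. Once $\theta_t<1/n$, the remaining matrix is zero and is recovered by every sample.

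For (b), assume $\varepsilon\le1$. Apply Lemma 3.5 once with a small constant $\zeta$. Lemma 3.2 supplies its hypothesis at rate $(1+\varepsilon/2)(1+4\zeta)\theta\log N$, with $\pi=o(1)$. Part (a) recovers the remaining matrix from an independent sample of rate $C\zeta\theta\log(N/\zeta)$. For sufficiently small $\zeta$ and large $N$, the two rates sum to at most $(1+\varepsilon)\theta\log N$. ∎

Taking $N=r/\theta=n/\mu_0$ gives the bound in the abstract. By monotonicity and concentration of $|\Omega|$, it also holds for a uniformly random set of $m\ge(1+\varepsilon)\mu_0nr\log(n/\mu_0)$ entries as $n/\mu_0\to\infty$.

## 4 Discussion

Two examples locate the limits of Theorem 3.6. Both use the missed-row argument of Candès and Tao (3), and both assume that $k=1/\theta=n/(\mu_0r)$ is an integer.

**Observation 4.1 (The constant is optimal).** Let $N=n/\mu_0$ and $0<\varepsilon<1$. There is a PSD matrix of rank $r$ and coherence $\mu_0$ that is recovered with probability at most $\exp(-N^{\varepsilon/2})$ whenever
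$$p\le\min\{\varepsilon/2,(1-\varepsilon)\theta\log N\}.$$

*Proof.* Take $r$ diagonal all-ones blocks of size $k$, padded with zeros. If a row has no sample in its block, zeroing that row preserves feasibility and does not increase the nuclear norm. These $rk=N$ events are independent. Each has probability $(1-p)^k\ge e^{-pk/(1-p)}\ge N^{-1+\varepsilon/2}$. ∎

**Observation 4.2 (Positivity is essential).** For $r\ge2$, there is a symmetric matrix of rank $r$ and coherence $\mu_0$, with exactly one negative eigenvalue, whose recovery probability is at most
$$\exp\big(-n(r-1)(1-p)^k\big).$$
If $r$ is a power of two, the same bound holds for a symmetric matrix of that rank and coherence satisfying A1 with $\mu_1=\mu_0$.

*Proof.* Partition $[n]$ into $r-1$ sets of size $k$ and one remaining set. Let the columns of $U$ be their normalized indicators. Put $M=UOU^*$, where $O$ is symmetric, orthogonal and has no zero entry.

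If $M$ minimizes (1.1), some subgradient $Y$ of the nuclear norm at $M$ is supported on $\Omega$. It satisfies $YU=UO$, which has no zero entry. Every row must therefore have a sample in each set of size $k$. These $n(r-1)$ events are independent, giving the bound.

For the first assertion take $O=I-2zz^*$ with $z$ a generic unit vector. For the second take a normalized Sylvester–Hadamard matrix. ∎

At vanishing sampling rates, these matrices need $(1-o(1))\mu_0nr\log(nr)$ entries. For $\mu_0=1$ and $r=n^a$ with $0<a<1$, the Hadamard example has $\mu_1=1$. Yet it needs asymptotically at least $1+a$ times as many entries as suffice for any PSD matrix of that rank and coherence, all of which have $\mu_1=\sqrt r$.

The same $U$ also shows why tangent-space injectivity cannot prove our theorem. If row $i$ misses one of the sets, adding a small constant on that set to row $i$ of $UU^*$ gives another rank-$r$ completion. Between the two thresholds, (1.1) still selects $UU^*$ uniquely.

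Our last observation concerns unique PSD completion with known diagonal, the setting of Laurent and Varvitsiotis (16). Here A0 can be replaced by a combinatorial condition.

**Observation 4.3.** Suppose $M$ is the Gram matrix of any number of vectors in $\mathbb R^r$ that include $k$ disjoint bases. Fix $\varepsilon>0$ and let $p\ge(1+\varepsilon)\log(rk)/k$. With probability $1-o(1)$ as $rk\to\infty$, no other PSD matrix agrees with $M$ on the diagonal and on $\Omega$.

*Proof.* We use the scaling argument of Barthe (17). On the union of the bases, consider
$$f(t)=\log\det\Big(\sum_ie^{t_i}x_ix_i^*\Big)-\frac1k\sum_it_i.$$
By Cauchy–Binet, the first term is at least a constant plus the sum of $t_i$ over any one of the bases. Averaging over the bases shows that $f$ is bounded below, so it has points of arbitrarily small gradient. Its partial derivatives are the leverage scores of the weighted vectors minus $1/k$.

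Giving all other vectors small positive weights, we obtain positive $c$ such that $M_c$ has leverage arbitrarily close to $1/k$. Any PSD completion $X$ with the correct diagonal has $\|X_c\|_*=\|M_c\|_*$. Theorem 3.6 now gives $X=M$. ∎

We have not determined the lower-order terms of the threshold, or its exact form when the sampling rate stays bounded away from zero.

## A Analysis of the Approximate Certificate

We prove Lemma 3.1. As in the golfing scheme (4, 5), each residual is corrected using entries independent of it. Here the entries are divided by columns, and each step solves a small linear system in every row or column. We first construct the solver.

Put $\rho=e^{-(1-4\eta)L}$. By (2.1),
$$\rho^{(1-3\eta)K}\le N^{-1-\varepsilon/2}.\tag{A.1}$$

**Lemma A.1.** Let $S$ be a $p$-sample from a union of $w$ cells of $V$. There is a matrix $Q=Q(S)$, with rows vanishing outside $S$, such that
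$$\|Q\|^2\le\frac C{\theta w},\qquad\|Q\|_{2,\infty}^2\le\frac C{\theta w^2},\tag{A.2}$$
and $\Pi=I-V^*Q$ is an orthogonal projection with $\mathbb E\Pi\preceq\rho^wI$.

*Proof.* Let $S_t$ be the sample in cell $t$ and $G_t=V^*D_{S_t}V$. For a small constant $\tau>0$, put $X_t=\tau\theta(G_t+\tau\theta I)^{-1}$. Then
$$x^*X_tx=\min_{\operatorname{supp}y\subseteq S_t}\big(\|x-V^*y\|^2+\tau\theta\|y\|^2\big).$$

Couple $a=\lceil2L/\eta\rceil$ independent samples of rate $p/a$ inside $S_t$. If $G$ is the Gram matrix of one of them and $\bar G=\mathbb EG/\theta$, then
$$\mathbb E(I-G/\theta)^2\preceq I-\bar G+\bar G^2\preceq(1-(1-2\eta)L/a)I.$$
Apply these $a$ factors successively to a unit vector $x$. The result is $x-V^*y$ for some $y$ supported on $S_t$, with
$$\mathbb E\|x-V^*y\|^2\le e^{-(1-2\eta)L},\qquad\theta\,\mathbb E\|y\|^2\le2aL.$$
For small enough $\tau$, this gives $\mathbb EX_t\preceq\pi I$ with $\pi=2e^{-(1-2\eta)L}$.

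Next, a word in the $X_t$ containing $b$ distinct indices has expectation of norm at most $\pi^b$. The argument adapts Lemma A.1 of (8), whose construction is credited there to Albar, Junge and Zhao. Regard the $X_t$ as contractions on square-integrable random vectors. Averaging over cell $t$ is a projection $E_t$ that fixes constants and commutes with the other factors. Insert it just before the first $X_t$ and just after the last. The assertion follows from $\|X_tE_t\|\le\sqrt\pi$ and $\|E_tX_tE_t\|\le\pi$.

Expanding the exponential and comparing with a binomial variable gives
$$\big\|\mathbb Ee^{s\sum X_t}\big\|\le(1+\pi e^s)^w\qquad(s\ge0).$$
Let $\Pi$ be the spectral projection of $\sum X_t$ above $(1-\eta)w$. Taking $e^s=1/\pi$ yields $\mathbb E\Pi\preceq(2\pi^{1-\eta})^wI\preceq\rho^wI$, since $L_0$ is large.

Finally, $\tilde G=\sum G_tX_t=\tau\theta(wI-\sum X_t)$ is at least $\eta\tau\theta w$ on the range of $I-\Pi$. Set
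$$Q=\sum_tD_{S_t}VX_t\tilde G^+(I-\Pi).$$
Then $V^*Q=I-\Pi$. The bounds (A.2) follow from $\sum X_tG_tX_t\preceq\tilde G$ and $\|X_t\|\le1$. ∎

For $\frac12\log\lambda\le q\le\lambda$, put $h=\sqrt{q/\lambda}$ and define
$$\sigma(B)=(\mathbb E\|B\|_{S_q}^q)^{1/q},\qquad\beta(B)=\theta^{-1/2}\Big(\theta\sum_i\mathbb E\|b_i\|^q\Big)^{1/q},\qquad\nu=\sigma+\beta.$$
Note that $\lambda^{1/q}\le e^2$.

If a positive linear map satisfies $\|\Phi(I)\|\le a$ and $\|\Phi^*(I)\|\le b$, then
$$\operatorname{tr}\Phi(T)^s\le a^{s-1}b\operatorname{tr}T^s\qquad(T\succeq0,\ s\ge1).\tag{A.3}$$
Indeed, apply Jensen's inequality to $\operatorname{tr}(T\Phi^*(\phi\phi^*))$ and sum over an eigenbasis $\phi$ of $\Phi(T)$. Taking $\Phi(T)=\operatorname{diag}(RTR^*)$ shows that, for a fixed matrix $R$,
$$\nu(RT)\le C\sigma(T)\quad\text{if }\|R\|\le C\text{ and }\|R\|_{2,\infty}\le C\sqrt\theta.\tag{A.4}$$
In particular, $\nu((I-P)B)\le C\nu(B)$.

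**Lemma A.2.** Let $Q_i$ be i.i.d. matrices satisfying (A.2), each with rows vanishing outside a $p$-sample, where $1\le w\le K$. Put $g=\lambda/w$. Let $Z$ be independent of them, and let $Y$ have rows $y_i=Q_iz_i$. Let $F$ be fixed, with squared row norms at most $\theta$ and $F^*F\preceq\omega I$, where $c/\lambda\le\omega\le2$. Then $A=(Y-\mathbb E[Y\mid Z])^*F$ satisfies
$$\sigma(A)\le Ch\sqrt g\,\big(\sigma(Z)+(\sqrt\omega+h)\beta(Z)\big),\qquad\beta(A)\le Chg\big(\sigma(Z)+h\beta(Z)\big).$$
Moreover, $\sigma(Y)\le CN^{1/q}\sqrt g\,\nu(Z)$.

*Proof.* By conditioning and Minkowski's inequality, we may assume $Z$ is fixed. Apply (A.3) to the following three maps.

| $\Phi(T)$ | $T$ | $a$ | $b$ |
|---|---|---|---|
| $\mathbb EQTQ^*$ | $Z^*Z$ | $Cg$ | $C/(\theta w)$ |
| $\operatorname{diag}\mathbb EQTQ^*$ | $Z^*Z$ | $Cg^2/\lambda$ | $C/(\theta w)$ |
| $F^*\operatorname{diag}(T)F$ | $\operatorname{diag}(ZZ^*)$ | $\omega$ | $\theta$ |

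The first line uses $QQ^*\preceq CD_S/(\theta w)$. We obtain, respectively,
$$\Big\|\sum_i\mathbb Ey_iy_i^*\Big\|_{S_{q/2}}^{1/2}\le C\sqrt g\,(\theta\lambda)^{-1/q}\sigma(Z),$$
$$\Big(\theta\sum_j\Big(\sum_i\mathbb Ey_{ij}^2\Big)^{q/2}\Big)^{1/q}\le Cg\lambda^{-1/2}\sigma(Z),$$
$$\Big\|\sum_i\mathbb E\|y_i\|^2f_if_i^*\Big\|_{S_{q/2}}^{1/2}\le C\sqrt{\omega/w}\,\beta(Z).$$
Also, (A.2) and $\sum_j|y_{ij}|^q\le\|y_i\|_\infty^{q-2}\|y_i\|^2$ give
$$\Big(\sum_i\mathbb E\|y_i\|^q\Big)^{1/q}\le Cw^{-1/2}\theta^{-1/q}\beta(Z),\qquad\Big(\theta\sum_{i,j}\mathbb E|y_{ij}|^q\Big)^{1/q}\le Cw^{-1}\beta(Z).$$

Now apply Theorem 2.4 to $A=\sum_i(y_i-\mathbb Ey_i)f_i^*$, to each row of $A$, and to $Y$. Substitute the estimates above and use $\theta^{1/2-1/q}\le C\lambda^{-1/2}$, $q/w=h^2g$ and $1/\theta\le N$. This gives the three assertions. ∎

*Proof of Lemma 3.1.* Partition both frames into cells and groups.

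**The column step.** Suppose the nonzero rows of $A$ are indexed by a union $W$ of $w$ column cells. Suppose $A$ is independent of the sample on $\Gamma^c\times W$, where $\Gamma$ is a row group. For each $j\in W$, apply Lemma A.1 to $U$ and the sample of column $j$ outside $\Gamma$, obtaining $Q_j'$. Let $H$ have columns $Q_j'a_j$, and put $B'=(I-P)HV$.

With $g=\lambda/w$, we have
$$\mathbb E\|H^*U-A\|_F^2\le\rho^{(1-\eta)K}\mathbb E\|A\|_F^2,\qquad\mathbb E\|B'\|_F^2\le\frac Cg\mathbb E\|A\|_F^2,\tag{A.5}$$
$$\nu(B')\le C(h+g^{-1/2})\big(\sigma(A)+h\beta(A)\big),\qquad\sigma(H)\le CN^{1/q}\nu(A).\tag{A.6}$$

The first estimate is Lemma A.1. For the others, write
$$HV=(H-\mathbb E[H\mid A])V+(\mathbb EQ')A^*D_WV.$$
The centered term has mean squared Frobenius norm at most $(C/\lambda)\mathbb E\|A\|_F^2$. Lemma A.2 applies to it and to $H$, with $(1-\eta)K$ cells and $\omega=(1+\eta)w/K$. For the mean term, use $\|D_WV\|\le Cg^{-1/2}$ and (A.4), noting that $\|\mathbb EQ'\|\le C$ and $\|\mathbb EQ'\|_{2,\infty}\le C\sqrt\theta$.

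**The recursion.** Split the given $A$ according to the column groups, and apply the column step to each part with any row group omitted. Include the resulting matrices $H$ in $Y$.

The remaining tasks are $(I-P)B$ and the matrices $-(I-P)HV$. Each is annihilated by $U^*$ and is independent of a specified list of $(1-\eta)K$ column cells. Each will be the root of a tree that uses this list.

Roots have level $\ell_0$, a large constant. Trees stop at level $\ell_1=\lfloor2\lambda/\log\lambda\rfloor$. At level $\ell$ we use $q=\lambda/\ell$, so $h=\ell^{-1/2}$.

Consider a node at level $\ell<\ell_1$. Its task, again called $B$, satisfies $U^*B=0$ and is independent of the cells following the first $a$ in the list. Divide those cells into consecutive *windows*, whose cumulative sizes are
$$s_0=0,\qquad s_t=s_{t-1}+\lceil K\ell^{-5/4}+\eta s_{t-1}\rceil.$$
Stop just before a window would exceed the list. There are at most $C\log\ell$ windows, each with $g\le C\ell^{5/4}$.

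Let $Q_{it},\Pi_{it}$ come from Lemma A.1 for row $i$ in window $t$. Give $Y_t$ the rows
$$y_{it}=Q_{it}\Pi_{i,t-1}\cdots\Pi_{i1}b_i.$$
Then $\sum_tY_tV=B-B^{\rm end}$, where the rows of $B^{\rm end}$ are obtained by applying all the projections.

The maps applied to the $b_i$ are i.i.d., and $U^*B=0$. Hence $U^*\mathbb E[Y_t\mid B]=0$, and
$$Y_t^*U=\sum_\Gamma A_{t\Gamma},\qquad A_{t\Gamma}=\sum_{i\in\Gamma}(y_{it}-\mathbb E[y_{it}\mid B])u_i^*.$$
The matrix $A_{t\Gamma}$ is independent of the entries of window $t$ outside $\Gamma$. Apply the column step to it, obtaining $H_{t\Gamma}$ and $B'_{t\Gamma}$.

Add $\sum_t(Y_t-\sum_\Gamma H_{t\Gamma})$ to $Y$. Make each $B'_{t\Gamma}$ a child at level $\ell+1$, with $a+s_t$ cells used. It is independent of all later cells, as required. Different nodes may use the same entries, since we combine their estimates only by the triangle inequality.

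**The spectral norm.** Lemma A.2 gives $\sigma(A_{t\Gamma})\le Ch\sqrt g\,\nu(B)$ and $\beta(A_{t\Gamma})\le Chg\,\nu(B)$. By (A.6),
$$\nu(B'_{t\Gamma})\le Ch(1+h^2g)\nu(B)\le C\ell^{-1/4}\nu(B).$$
By Hölder's inequality, changing $q$ from $\lambda/\ell$ to $\lambda/(\ell+1)$ costs a factor of at most $(N^4)^{1/\lambda}=e^4$. The sum of $\nu$ over a level is therefore multiplied by at most $C\ell^{-1/4}\log\ell$. This constant $C$ does not depend on $\ell_0$, so we may choose $\ell_0$ to make the factor at most $e^{-2}$.

At the roots this sum is $O(1)$, as are the expected norms of the initial matrices $H$. A node at level $\ell$ contributes expected spectral norm at most $Ce^\ell\ell^2\nu(B)$, since $N^{1/q}=e^\ell$. Summing over levels gives $\mathbb E\|Y\|\le C$.

**The Frobenius error.** Independence of the windows and Lemma A.1 give
$$\mathbb E\|A_{t\Gamma}\|_F^2\le\frac Cw\rho^{s_{t-1}}\mathbb E\|B\|_F^2,\qquad w=s_t-s_{t-1}.$$
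Thus (A.5) yields
$$\mathbb E\|B'_{t\Gamma}\|_F^2\le\frac C\lambda\rho^{s_{t-1}}\mathbb E\|B\|_F^2.\tag{A.7}$$
Put $d_\ell=K\ell^{-5/4}+1$. Then $s_{t-1}\ge(1-\eta)s_t-d_\ell$. Also $\sum_{\ell=\ell_0}^{\ell_1}d_\ell\le\eta K$ when $\ell_0$ and $N$ are large.

Every root has mean squared Frobenius norm at most $Cr$. Follow (A.7) from a root to a node at depth $d$, and then through all of that node's windows. The next window would take the number of used cells above $(1-\eta)K$. The total exponent of $\rho$ is therefore at least $(1-\eta)^2K-\eta K$. By (A.1),
$$\mathbb E\|B^{\rm end}\|_F^2\le Cr(C/\lambda)^dN^{-1-\varepsilon/2}.$$
By (A.5), the same bound holds for each column-step error at that node, and with $d=0$ for the initial column steps.

There are at most $(C\log\lambda)^{d+1}$ errors at depth $d$. Their expected norms sum to $o(\sqrt{r/N})$. By (A.7), the unprocessed tasks at level $\ell_1$ contribute at most
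$$C\sqrt r\,(C\log\lambda/\sqrt\lambda)^{\ell_1-\ell_0}=\sqrt r\,N^{-1+o(1)}.$$

The construction telescopes, so these errors bound both $Y^*U-A$ and $(I-P)(YV-B)$ for the original $A,B$. Finally, the compatibility condition gives
$$U^*(YV-B)=(Y^*U-A)^*V.$$
The total expected error is $o(\sqrt{r/N})=o(\sqrt\theta)$, as required. ∎
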